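# The Price of Aggressive Smoothing: Critical Exponents of a Time–Data Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Surplus measurements allow a linear inverse problem to be smoothed, up to a maximal parameter $\mu_\star$, without losing exact recovery. This paper determines how well conditioned the smoothed dual problem is. For Gaussian measurements and $\mu=\mu_\star-\varepsilon$, the condition number has exact order $\varepsilon^{-4/3}+\mu^{-1}\varepsilon^{-1/3}\sqrt{\log(2+1/\varepsilon)}$ for sparse vectors and $(\mu\varepsilon)^{-1}$ for low-rank matrices. At distance $\nu$ above the phase transition, restarted dual-smoothing therefore recovers a sparse vector in $\nu^{-2/3}$ iterations, up to logarithms. Guarantees based on Renegar's condition number or on soft-thresholding message passing require order $\nu^{-1}$.

## 1 Introduction

Bruer, Tropp, Cevher, and Becker [1] proposed to convert samples into speed by adding a quadratic term to the regularizer of an inverse problem. They computed the largest weight that this term can carry before recovery fails. Their error bound improves all the way up to that weight. Their experiments use a quarter of it, as a precaution against the statistical phase transition.

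This leaves a basic question. What happens to the *running time* as the smoothing parameter approaches its maximum? We obtain the following answer.

> *The smoothed dual problem becomes ill conditioned at the maximal smoothing parameter, with a critical exponent that depends on the regularizer. For sparse vectors, the resulting iteration count grows strictly more slowly than Renegar's condition number.*

### 1.1 The smoothed inverse problem

We observe $b=Ax^\natural$, where $A\in\mathbb R^{m\times d}$. Given a norm $f$ and $\mu>0$, put $f_\mu=f+\frac\mu2\|\cdot\|^2$. Minimizing $f_\mu(x)$ subject to $Ax=b$ is dual to maximizing
$$g_\mu(z):=\langle b,z\rangle-f_\mu^*(A^Tz).$$
A dual point gives the estimate $x_z:=\nabla f_\mu^*(A^Tz)$. The gradient $\nabla g_\mu(z)=b-Ax_z$ has Lipschitz constant $L:=\|A\|^2/\mu$. Let $Z_\mu$ be the set of dual maximizers. We study the *dual condition number*
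$$\kappa_\mu:=\sup_{z\notin Z_\mu}\frac{L\operatorname{dist}^2(z,Z_\mu)}{\max g_\mu-g_\mu(z)}.\tag{1}$$

Lai and Yin [2] proved global linear convergence for the $\ell_1$ norm, so $\kappa_\mu$ is finite in that case. Their constant involves the worst column submatrix of $A$, and it deteriorates with the dimension.

Other work describes the running time when $m/d$ exceeds the recovery threshold [3] by a small amount $\nu$. Oymak, Recht, and Soltanolkotabi [4] showed that projected gradient descent halves the error in $O(\nu^{-2})$ iterations. Roulet, Boumal, and d'Aspremont [5] related restarted accelerated methods to Renegar's condition number, which has order $\nu^{-1}$. The state evolution of approximate message passing (AMP) with soft thresholding also gives order $\nu^{-1}$ [6]. We know of no earlier bound of smaller order for a convex recovery method. Methods that use nonconvex penalties or a prior on the signal have different thresholds, and we do not compare with them. Hwang and Ikeda [7] studied a related slowdown in the perceptron through simulations and scaling arguments.

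Our proofs use an error-bound argument of Robinson [8] and the conditioning and convergence arguments of Bolthausen [9]. We also use Celentano's idea [10] of applying a Gaussian comparison inequality after finitely many AMP steps. For a general link between level-set geometry and first-order methods, see Xiong and Freund [11].

## 2 The geometry of the dual solution set

### 2.1 The random model and the maximal smoothing parameter

The matrix $A$ has independent standard Gaussian entries, and $d\to\infty$ with $m/d\to\alpha$. We treat the two examples of [1].

- **Sparse vectors.** Here $f$ is the $\ell_1$ norm, and $x^\natural$ has $s$ nonzero entries with $s/d\to\rho\in(0,1)$. Set $\beta=\rho$, and let $\xi$ be the absolute value of a standard Gaussian variable.
- **Low-rank matrices.** Here $f$ is the Schatten 1-norm on $n\times n$ matrices, $d=n^2$, and $x^\natural$ has rank $s$ with $s/n\to\rho\in(0,1)$. Set $\beta=\rho(2-\rho)$ and $\xi=\sqrt{1-\rho}\,\sigma$, where $\sigma$ has density $\pi^{-1}\sqrt{4-\sigma^2}$ on $[0,2]$.

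The nonzero magnitudes or singular values $x_1,\dots,x_s$ lie in $[1,B]$, and their empirical law converges to that of a random variable $X$. Define
$$J_\mu(\tau):=\beta+\rho\tau^2\,\mathbb E(1+\mu X)^2+(1-\rho)\,\mathbb E(\xi-\tau)_+^2,\qquad\delta(\mu):=\min_{\tau\ge0}J_\mu(\tau).$$
This is the limiting form of the statistical dimension formulas in [1, App. B]. For $\delta(0)<\alpha<1$, the *maximal smoothing parameter* $\mu_\star$ solves $\delta(\mu_\star)=\alpha$. We take $B$ large enough that $\mu_\star\le B$, fix $0<\mu<\mu_\star$, and write
$$\varepsilon:=\mu_\star-\mu,\qquad\nu:=\alpha-\delta(0).$$

Constants $c,C>0$, and those implied by $\asymp$, depend only on $\rho$ and $B$. The envelope theorem gives $\delta'\asymp1$ on $[0,B]$, so $\mu_\star\asymp\nu$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $d\to\infty$ with the other parameters fixed.

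### 2.2 A small margin comes with a small solution set

A dual point certifies $x^\natural$ when $A^Tz\in\partial f_\mu(x^\natural)$. We show that this inclusion stays solvable under perturbations of relative size $c\varepsilon$. Robinson's argument then bounds the distance to $Z_\mu$ by the violation of the inclusion, multiplied by the ratio of a diameter to this margin. A diameter of order one would give the familiar factor $1/\varepsilon$. In fact, the diameter shrinks as well.

**Proposition 2.1** (Size of the certificate set). *W.h.p., $Z_\mu$ is nonempty and $x_z=x^\natural$ for all $z\in Z_\mu$. The ratio $\operatorname{diam}(Z_\mu)/\operatorname{dist}(0,Z_\mu)$ is at most $C\varepsilon^{1/3}$ for sparse vectors and at most $C\varepsilon^{1/2}$ for low-rank matrices.*

This is a special case of Lemmas C.1 and D.1, which also cover the perturbed inclusions.

## 3 From conditioning to running time

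The Auslender–Teboulle method of [1, Alg. 3.1] can be written as follows. Start from $y_0=z_0$ and $\theta_0=1$, and set
$$z_{k+1}=y_k+L^{-1}(b-Ax_{y_k}),\qquad y_{k+1}=z_{k+1}+\theta_{k+1}(\theta_k^{-1}-1)(z_{k+1}-z_k),\tag{2}$$
where $\theta_{k+1}=2/(1+\sqrt{1+4/\theta_k^2})$. A *restart* begins the recursion afresh at the current $z_k$.

**Proposition 3.1** (Halving time). *For every starting point, the iterates (2) satisfy*
$$\operatorname{dist}(z_k,Z_\mu)\le k^{-1}\sqrt{2\kappa_\mu}\,\operatorname{dist}(z_0,Z_\mu).$$
*Conversely, for each $\kappa<\kappa_\mu$ there is $z_0\notin Z_\mu$ such that, under every restart schedule,*
$$\operatorname{dist}(z_k,Z_\mu)\ge\bigl(1-k\sqrt{2/\kappa}\bigr)\operatorname{dist}(z_0,Z_\mu).$$

The proof is standard and appears in Appendix A. Thus the number of iterations needed to halve the dual error from the worst starting point has exact order $\sqrt{\kappa_\mu}$. We call this number the *halving time*. The primal error obeys
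$$\|x_z-x^\natural\|\le\mu^{-1}\|A\|\operatorname{dist}(z,Z_\mu).\tag{3}$$

## 4 Example: Sparse vector recovery

### 4.1 The condition number

**Theorem 4.1** (Conditioning of the smoothed $\ell_1$ dual). *W.h.p.,*
$$\kappa_\mu\asymp\frac1{\varepsilon^{4/3}}+\frac{\sqrt{\log(2+1/\varepsilon)}}{\mu\,\varepsilon^{1/3}}.$$

The proof is in Appendix C. At a fixed sampling ratio, the halving time diverges like $\mu^{-1/2}$ as $\mu\downarrow0$ and like $(\mu_\star-\mu)^{-2/3}$ as $\mu\uparrow\mu_\star$. There is thus a computational reason to stay away from $\mu_\star$, even when recovery is assured.

### 4.2 The time–data tradeoff

**Corollary 4.2** (Exponent $2/3$). *The choice $\mu=\mu_\star/4$ minimizes the order of $\kappa_\mu$. W.h.p., its halving time has order*
$$N:=\nu^{-2/3}\log^{1/4}(2+1/\nu).$$
*Run (2) from $z_0=0$ and restart every $\lceil CN\rceil$ iterations. W.h.p., simultaneously for all $\mathrm{tol}\in(0,1)$, the estimate reaches $\|x_z-x^\natural\|\le\mathrm{tol}\cdot\|x^\natural\|$ within $C'N\log(2/(\nu\cdot\mathrm{tol}))$ iterations.*

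*Proof.* The expression in Theorem 4.1 decreases in both $\mu$ and $\varepsilon$. Both are at most $\mu_\star\asymp\nu$, and both have this order when $\mu=\mu_\star/4$. Now combine Proposition 3.1 with (3) and the bound $\|A\|\operatorname{dist}(0,Z_\mu)\le C\|x^\natural\|$ from Appendix A. □

So the heuristic choice in [1] is optimal up to a constant factor, as is any other fixed fraction of $\mu_\star$.

## 5 Example: Low-rank matrix recovery

### 5.1 The condition number

**Theorem 5.1** (Conditioning of the smoothed Schatten 1-norm dual). *W.h.p.,*
$$\kappa_\mu\asymp\frac1{\mu(\mu_\star-\mu)}.$$

The proof is in Appendix D.

### 5.2 The time–data tradeoff

A fixed fraction of $\mu_\star$ is again optimal. The two examples have very similar statistical dimension curves, but their halving times follow different laws.

| Regime | Sparse vectors | Low-rank matrices |
|---|---|---|
| $\alpha$ fixed, $\mu\downarrow0$ | $\mu^{-1/2}$ | $\mu^{-1/2}$ |
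| $\alpha$ fixed, $\mu\uparrow\mu_\star$ | $(\mu_\star-\mu)^{-2/3}$ | $(\mu_\star-\mu)^{-1/2}$ |
| best $\mu$, $\nu\downarrow0$ | $\nu^{-2/3}\log^{1/4}(1/\nu)$ | $\nu^{-1}$ |

The matrix problem has the sharper localization bound because the spectral norm ball is curved. On the other hand, rotating the singular vectors of $A^Tz$ leaves the penalty $f_\mu^*$ unchanged. These soft directions make the matrix problem slower near the recovery threshold.

The lower bounds in the table concern the iteration (2) from its worst starting point. We do not claim that the start $z_0=0$ attains them, or that they apply to other algorithms.

# Supplementary Material

## A Preliminaries

### A.1 Normalization

Rescale $A$ so that its entries have variance $1/m$. In the matrix case, also multiply $f$ and $x^\natural$ by $\sqrt n$. Neither step changes $\kappa_\mu$. Let $\mathbb B$ be the Euclidean ball of radius $\sqrt d$ in $\mathbb R^d$. Throughout, $w$ is a standard Gaussian vector in $\mathbb R^d$, and $w_q:=qw+\sqrt{1-q^2}\,w'$ for an independent copy $w'$.

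By symmetry, we take $x^\natural=(x_1,\dots,x_s,0,\dots,0)$ or $x^\natural=\sqrt n\operatorname{diag}(x_1,\dots,x_s,0,\dots,0)$. Let $e$ be the same object with every $x_i$ replaced by 1. Then
$$K_\mu:=\partial f_\mu(x^\natural)=e+\mu x^\natural+Q\subset C\mathbb B.$$
For vectors, $Q=\{0\}^s\times[-1,1]^{d-s}$. For matrices, $Q$ consists of the matrices supported on the lower right $(n-s)\times(n-s)$ block with spectral norm at most $\sqrt n$. The subspace $T:=Q^\perp$ has dimension $(\beta+o(1))d$. Direct calculation, using the quarter-circle law in the matrix case, gives
$$d^{-1}\mathbb E\operatorname{dist}^2(w,\tau K_\mu)\to J_\mu(\tau).$$

From now on, $K:=K_{\mu_\star}$ and $\tau$ is the minimizer of $J_{\mu_\star}$. Stationarity reads
$$\rho\tau\,\mathbb E(1+\mu_\star X)^2=(1-\rho)\,\mathbb E(\xi-\tau)_+.$$
Hence $\tau$ lies in a compact subinterval of $(0,\operatorname{ess\,sup}\xi)$ determined by $\rho$ and $B$, and
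$$\alpha=\beta+(1-\rho)\,\mathbb E[\xi(\xi-\tau)_+].\tag{4}$$
Since $\beta+(1-\rho)\mathbb E\xi^2=1$, we have $c\le\alpha\le1-c$. Therefore, w.h.p., $\|A^Tz\|\asymp\|z\|$ for all $z$. Since $2\rho\le J_{\mu_\star}''\le C$, we also have
$$\rho\Delta^2-C\varepsilon\le J_\mu(\tau+\Delta)-\alpha\le C\Delta^2-c\varepsilon\qquad(0\le\Delta\le1).\tag{5}$$

### A.2 The dual gap

Define
$$\Phi(u):=f_\mu(x^\natural)+f_\mu^*(u)-\langle u,x^\natural\rangle,\qquad G(z):=\Phi(A^Tz)=f_\mu(x^\natural)-g_\mu(z).$$
The function $\Phi$ is convex, nonnegative, coercive, and $\mu^{-1}$-smooth. It vanishes exactly on $K_\mu$, and $\sqrt\Phi$ is $(2\mu)^{-1/2}$-Lipschitz.

Write $u=p+\mu x$, where $p$ is the projection of $u$ onto the dual unit ball of $f$. Then $f_\mu^*(u)=\frac\mu2\|x\|^2$, so
$$\Phi(u)=\langle e-p,x^\natural\rangle+\tfrac\mu2\|x-x^\natural\|^2.\tag{6}$$
Both terms are nonnegative.

We will show that $A^Tz\in K_\mu$ is solvable w.h.p. Its solution set is then $Z_\mu$, and $G$ is the denominator in (1). Every solution has $x_z=x^\natural$ and $\|z\|\asymp\sqrt d\asymp\|x^\natural\|$.

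Testing (1) at $z=0$ gives $\kappa_\mu\ge c/\mu$. This proves the lower bounds in both theorems when $\varepsilon$ exceeds any fixed constant. For the lower bounds, we may therefore assume that $\varepsilon$ is small.

### A.3 Proof of Proposition 3.1

Here $G=\max g_\mu-g_\mu$. By [12, Thm. 4.4], $G(z_k)\le2L\operatorname{dist}^2(z_0,Z_\mu)/k^2$. Together with (1), this gives the first claim.

The descent inequality [12, Lem. 2.3] gives
$$G(z_{k+1})+\tfrac L2\|z_{k+1}-z_k\|^2\le G(z_k)+\tfrac L2\|y_k-z_k\|^2.$$
The momentum coefficients lie in $[0,1]$, with or without restarts, so $\|y_k-z_k\|\le\|z_k-z_{k-1}\|$. By induction, every step has length at most $\sqrt{2G(z_0)/L}$. Choose $z_0$ at which the ratio in (1) exceeds $\kappa$. □

## B Locating the certificates

### B.1 Existence

**Fact B.1** (Gordon's comparison [13, 14, 15]). *Let the matrix $M$ and the vectors $\zeta,\zeta'$ be independent and standard Gaussian. Let $h$ and $p$ range over compact sets, let $\bar h$ and $\bar p$ be their projections onto fixed subspaces, and let $\psi$ be continuous. For every real $a$,*
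$$\mathbb P\Bigl\{\min_h\max_p\,\langle\bar p,M\bar h\rangle+\psi(h,p)<a\Bigr\}\le2\,\mathbb P\Bigl\{\min_h\max_p\,\|\bar h\|\langle\zeta,\bar p\rangle+\|\bar p\|\langle\zeta',\bar h\rangle+\psi(h,p)\le a\Bigr\}.$$

**Lemma B.2** (Solvability). *Let $\mathcal K$ and $\mathcal V$ be deterministic compact convex sets. Suppose that $\max_{v\in\mathcal V}\operatorname{dist}^2(w,\mathcal K+v)\le\alpha'd$ for a fixed $\alpha'<\alpha$, either w.h.p. or in expectation. Then, w.h.p., for every $v\in\mathcal V$ there is $z$ with $\|z\|\le\sqrt m$ and $A^Tz\in\mathcal K+v$.*

*Proof.* Put $\psi(h)=\max_{v\in\mathcal V}\min_{u\in\mathcal K+v}\langle h,u\rangle$. If the conclusion fails, separation gives a unit vector $h$ with $\sqrt m\|Ah\|-\psi(h)<0$. Apply Fact B.1 with $\|h\|=1$ and $\|p\|\le1$. The comparison problem has value at least
$$\|\zeta\|-\max_h\{\psi(h)-\langle\zeta',h\rangle\}\ge\|\zeta\|-\max_{v\in\mathcal V}\operatorname{dist}(\zeta',\mathcal K+v),$$
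where $\zeta\in\mathbb R^m$. This is positive w.h.p. by Gaussian concentration. □

### B.2 Approximate certificates from message passing

We use AMP only as a proof device. Call a sequence of deterministic maps $\eta:\mathbb R^d\to\mathbb R^d$ *admissible* if each is the 1-Lipschitz gradient of a convex function and
$$m^{-1}\mathbb E\|\eta(w)\|^2\to1,\qquad\limsup m^{-1}\mathbb E\operatorname{div}\eta(w)\le1,\qquad\liminf m^{-1}\|\mathbb E\eta(w)\|^2>0.$$
Take admissible maps $\eta_1,\eta_2,\dots$, and let $\eta_0\equiv y^0:=\sqrt m\,e/\|e\|$. Put $b_t=m^{-1}\mathbb E\operatorname{div}\eta_t(w)$ and $z^{-1}=0$, and define
$$z^t=-Ay^t+b_tz^{t-1},\qquad w^{t+1}=A^Tz^t+y^t,\qquad y^{t+1}=\eta_{t+1}(w^{t+1}).\tag{7}$$

It suffices to prove our results along some further subsequence of any given subsequence of dimensions. By Arzelà–Ascoli, we may thus assume that $m^{-1}\mathbb E\langle\eta_j(W),\eta_k(W')\rangle$ converges for every centered Gaussian pair $(W,W')$ with covariance of the form $S\otimes I_d$.

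**Fact B.3** (State evolution [16, Thm. 1]). *Define centered, jointly Gaussian vectors $W^1,W^2,\dots$ recursively by*
$$\operatorname{Cov}(W^{j+1},W^{k+1})=\Sigma_{jk}I_d,\qquad\Sigma_{jk}:=\lim m^{-1}\mathbb E\langle\eta_j(W^j),\eta_k(W^k)\rangle\qquad(j,k\ge0).$$
*Then $m^{-1}\langle z^j,z^k\rangle\to\Sigma_{jk}$ in probability. For fixed $t$, we also have $\phi(w^1,\dots,w^t)-\mathbb E\phi(W^1,\dots,W^t)\to0$ in probability whenever*
$$|\phi(u)-\phi(u')|\le C_\phi\bigl(1+d^{-1/2}(\|u\|+\|u'\|)\bigr)\,d^{-1/2}\|u-u'\|.$$

Admissibility gives $\Sigma_{jj}=1$ for all $j$.

**Lemma B.4** (Convergence). *If the last $k$ maps among $\eta_1,\dots,\eta_t$ equal one admissible map $\eta$, then $\Sigma_{t-1,t}\to1$ as $k\to\infty$, uniformly in $t$.*

*Proof.* During these steps, $\Sigma_{j,j+1}=F(\Sigma_{j-1,j})$, where $F(q)=\lim m^{-1}\mathbb E\langle\eta(w),\eta(w_q)\rangle$. Before the limit, the Hermite expansion writes this function as $\sum_ic_iq^i$ with $c_i\ge0$ and
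$$\sum_iic_i=m^{-1}\mathbb E\|\nabla\eta(w)\|_F^2\le m^{-1}\mathbb E\operatorname{div}\eta(w).$$
Thus $F$ is 1-Lipschitz on $[-1,1]$ and analytic on $(-1,1)$, with $F(1)=1$ and $F(0)>0$.

The function $F(q)-q$ is nonincreasing and vanishes at 1. If it vanished at another point, it would vanish on an interval and hence at 0, which is impossible. So $F(q)>q$ on $[-1,1)$, and the iterates of $F$ tend uniformly to 1. □

Now fix $P:=\Pi_{\tau K}$ and $\eta:=I-P$. By Gaussian integration by parts and (4),
$$m^{-1}\mathbb E\operatorname{div}\eta(w)=m^{-1}\mathbb E\langle w,\eta(w)\rangle\to1.$$
Also $J_{\mu_\star}(\tau)=\alpha$, and the $T$-component of $\mathbb E\eta(w)$ is $-\tau(e+\mu_\star x^\natural)$. So $\eta$ is admissible.

Run (7) with this map. Write $o_t(1)$ for a quantity bounded w.h.p. by a deterministic sequence that tends to zero as $t\to\infty$. Since $A^Tz^t-P(w^t)=w^{t+1}-w^t$ and $Ay^t=b_tz^{t-1}-z^t$, Lemma B.4 gives
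$$\|A^Tz^t-P(w^t)\|+\|Ay^t\|=o_t(1)\sqrt d.\tag{8}$$
We set $z_\star:=z^t/\tau$, where $t$ is large but independent of $d$.

### B.3 Localization

For $\lambda\ge0$ and a compact convex set $\mathcal V$, define
$$\Lambda_{\mathcal V}(w,\gamma):=\min_{u\in\tau(K+\mathcal V)}\Bigl\{\|\gamma+P(w)-u\|^2+2\lambda\langle\eta(w),P(w)-u\rangle\Bigr\}.$$
Write $\Lambda_0$ when $\mathcal V=\{0\}$. Expanding the square shows that
$$\Lambda_{\mathcal V}\ge\Lambda_0-2\tau\max_{v\in\mathcal V,\,u\in\tau K}\langle\gamma+P(w)-u+\lambda\eta(w),v\rangle.\tag{9}$$

**Lemma B.5** (Localization). *Let $\mathcal V$ be deterministic, with $r\mathbb B\subset\mathcal V\subset C\mathbb B$ for a fixed $r>0$. Suppose that, for some fixed $\lambda$ and $D>0$,*
$$\liminf_{d\to\infty}\ \min_{|q|\le1}\ d^{-1}\mathbb E\Lambda_{\mathcal V}(w,Dw_q)>\alpha D^2.\tag{10}$$
*Then, for each sufficiently large $t$, w.h.p. every $z$ with $A^Tz\in K+\mathcal V$ satisfies $\|z-z_\star\|<D\sqrt m/\tau$.*

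*Proof.* **Reduction.** By (8), the convex set $\{z:A^Tz\in\tau(K+\mathcal V)\}$ contains $z^t$ for large $t$. It suffices to show that it contains no point $z^t+h$ with $\|h\|=D\sqrt m$. For such a point, $A^Th$ would belong to the nonempty compact convex set
$$\mathcal C:=\bigl\{v:\ A^Tz^t+v\in\tau(K+\mathcal V),\ \ -\langle y^t,v\rangle\le D\sqrt m\,\|Ay^t\|\bigr\}.$$
For $v\in\mathcal C$, use $u=A^Tz^t+v$ as a trial point in $\Lambda_{\mathcal V}$. By (8),
$$\operatorname{dist}^2(\gamma,\mathcal C)\ge\Lambda_{\mathcal V}(w^t,\gamma)-o_t(1)d\qquad\text{for all }\gamma\in2D\mathbb B.\tag{11}$$

**Conditioning.** The matrix $(\Sigma_{jk})_{0\le j,k\le t}$ is positive definite. Indeed, the $T$-component of $\eta(W^j)$ is that of $W^j$ plus a constant, so
$$a^T\Sigma a\ge\frac\beta\alpha\sum_{j,k\ge1}a_ja_k\Sigma_{j-1,k-1}.$$
By induction, the right side is positive unless $a_1=\dots=a_t=0$. In that case the left side is $a_0^2$.

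Let $H$ and $Y$ be the spans of $z^0,\dots,z^t$ and of $y^0,\dots,y^t$. Condition on the products $Ay^j$ and $A^Tz^j$ for $j\le t$. These determine $\mathcal C$. Each query in (7) depends only on earlier answers, so the block of $A$ between $Y^\perp$ and $H^\perp$ is still Gaussian. Moreover, $AY\subset H$. Write $h=\sum_ja_jz^j+h_\perp$ with $h_\perp\perp H$. Jointly in $h$, we may then represent
$$A^Th=\sum_ja_j(w^{j+1}-y^j)+\Pi_{Y^\perp}\tilde A^Th_\perp,$$
where $\tilde A$ is an independent copy of $A$.

**Comparison.** We have $\operatorname{dist}(A^Th,\mathcal C)=\max_{\|p\|\le1}\{\langle p,A^Th\rangle-\max_{v\in\mathcal C}\langle p,v\rangle\}$. With $p_\perp=\Pi_{Y^\perp}p$, Fact B.1 replaces $\langle p_\perp,\tilde A^Th_\perp\rangle$ by
$$m^{-1/2}\bigl(\|h_\perp\|\langle\zeta,p_\perp\rangle+\|p_\perp\|\langle\zeta',h_\perp\rangle\bigr).$$
In probability, $\|\Pi_Y\zeta\|=o(\sqrt d)$ and $\|\zeta'\|=(1+o(1))\sqrt m$. State evolution gives $\|\sum_ja_jy^j\|=(1+o(1))\|\Pi_Hh\|$, uniformly in $h$. By Cauchy–Schwarz,
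$$\|\Pi_Yp\|\,\|\Pi_Hh\|+\|p_\perp\|\,\|h_\perp\|\le D\sqrt m.$$
The comparison problem therefore has value at least
$$\min_h\operatorname{dist}(\gamma_h,\mathcal C)-D\sqrt m-o(\sqrt d),\qquad\gamma_h:=\sum_ja_jw^{j+1}+a_\perp\zeta,\tag{12}$$
where $a_\perp=\|h_\perp\|/\sqrt m$.

**Evaluation.** The coefficients lie within $o(1)$ of the compact set $\{a^T\Sigma a+a_\perp^2=D^2\}$. For fixed coefficients in this set, the pair $(W^t,\sum_ja_jW^{j+1}+a_\perp\zeta)$ has the law of $(w,Dw_q)$ for some $q$. The function $\Lambda_{\mathcal V}/d$ has the regularity required in Fact B.3, because $K+\mathcal V\subset C\mathbb B$. Gaussian concentration in $\zeta$, followed by Fact B.3, gives
$$\Lambda_{\mathcal V}(w^t,\gamma_h)=\mathbb E\Lambda_{\mathcal V}(w,Dw_q)+o(d).$$
A finite net of coefficients makes this estimate uniform in $h$. By (10) and (11), for large $t$ the quantity (12) exceeds a fixed positive multiple of $\sqrt d$ w.h.p. Hence, w.h.p., no $A^Th$ lies in $\mathcal C$. □

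## C Proof of Theorem 4.1

Put $\ell:=2\sqrt{\log(2+1/\varepsilon)}>1$ and $\pi_\tau:=\mathbb P\{\xi>\tau\}$. Integration by parts turns (4) into
$$\alpha=\rho+(1-\rho)\pi_\tau.\tag{13}$$
Define the symmetric convex sets
$$\mathcal V_r:=r\mathbb B+\{v:\ \|v\|^2\le rd,\ \ \ell\|v\|_1\le rd\}.$$
We have $|w_i|\le\ell+(|w_i|-\ell)_+$ and $\mathbb E(|w_i|-\ell)_+^2\le e^{-\ell^2/2}\le\varepsilon^2$. Hence, for $r\le1$,
$$\mathbb E\max_{v\in\mathcal V_r}\Bigl\{\sum_i(|w_i|+1)|v_i|+\|v\|^2\Bigr\}\le C(r+\varepsilon\sqrt r)\,d.\tag{14}$$

### C.1 The cube-root law

**Lemma C.1.** *There is $r_1=c\varepsilon\le1$ such that, for each sufficiently large $t$, the following hold w.h.p.*

1. *For every $v\in\mathcal V_{r_1}$, the inclusion $A^Tz\in K_\mu+v$ is solvable.*
2. *For every $r\le1$, the inclusion $A^Tz\in K_\mu+\mathcal V_r$ implies $\|z-z_\star\|\le C(r+\varepsilon)^{1/3}\sqrt d$.*

*Proof.* The entries of $w-\Pi_{\tau K_\mu}(w)$ are at most $|w_i|+C$ in magnitude. By (5) and (14),
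$$d^{-1}\mathbb E\max_{v\in\mathcal V_{r_1}}\operatorname{dist}^2(w,\tau(K_\mu+v))\le\alpha-c\varepsilon+C(r_1+\varepsilon\sqrt{r_1})+o(1).$$
Part 1 follows from Lemma B.2 when $r_1/\varepsilon$ is a small constant.

For part 2, we verify (10). The minimum defining $\Lambda_0$ separates over coordinates. Consider one coordinate of $(w,\gamma)$, where $\gamma=Dw_q$, and assume $D\le\min\{1,\tau\}$ and $\lambda\ge2$.

- A support coordinate contributes $\gamma^2$.
- An off-support coordinate with $y:=|w|-\tau>0$ contributes at least $\gamma^2-(|\gamma|-\lambda y)_+^2$.
- An off-support coordinate with $|w|\le\tau$ contributes $(|w+\gamma|-\tau)_+^2$.

With $\varphi$ the standard Gaussian density,
$$\mathbb E[\gamma^2\mathbf 1_{|w|>\tau}]=D^2\bigl(\pi_\tau+2q^2\tau\varphi(\tau)\bigr).$$
Since $|\gamma|\le D(\tau+y+|w'|)$ and $y$ has density at most one,
$$\mathbb E\bigl[(|\gamma|-\lambda y)_+^2\mathbf 1_{y>0}\bigr]\le\mathbb E\int_0^\infty\bigl(D(\tau+|w'|)-\lambda y/2\bigr)_+^2\,dy\le CD^3/\lambda.$$

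If $|q|\ge1/2$, the term containing $q^2$ is at least $cD^3$. If $|q|<1/2$, the event $\{\tau-D\le w\le\tau,\ \gamma\ge2D\}$ has probability at least $cD$, so the third contribution has mean at least $cD^3$. Fix $\lambda$ to be a large constant. By (13),
$$d^{-1}\mathbb E\Lambda_0(w,Dw_q)\ge\alpha D^2+cD^3-o(1),$$
uniformly in $q$.

For $\varepsilon\le r\le1$, the bounds (9) and (14) show that passing from $\Lambda_0$ to $\Lambda_{\mathcal V_r}$ costs at most $Crd$ in expectation. So (10) holds with $D=Cr^{1/3}$ whenever $\varepsilon\le r\le r_0$, for a small constant $r_0$.

Apply Lemma B.5 to the finitely many dyadic multiples of $\varepsilon$ in this range, and note that $K_\mu+\mathcal V_r\subset K+\mathcal V_{r+B\varepsilon}$. This proves part 2 when $r+B\varepsilon\le r_0/2$. Otherwise, the bound $\|z\|+\|z_\star\|\le C\sqrt d$ suffices. □

### C.2 The upper bound

Fix $z\notin Z_\mu$, put $\bar G=G(z)/d$, and write $A^Tz=p+\mu x$ as in (6). Let $v=\mu(x-x^\natural)$, and let $v'$ be the restriction of $p-e$ to the support. Then $A^Tz\in K_\mu+v+v'$. Since $x_i\ge1$ and $|v_i'|\le2$, identity (6) gives
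$$\|v\|^2\le2\mu\bar Gd,\qquad\|v'\|_1\le\bar Gd,\qquad\|v'\|^2\le2\bar Gd.\tag{15}$$
Set $G_1:=\min\{r_1^2/(2\mu),\,r_1/(2\ell)\}$. We claim that
$$\operatorname{dist}^2(z,Z_\mu)\le C\varepsilon^{2/3}d\,\bar G/G_1.\tag{16}$$

Suppose first that $\bar G\le G_1$, and put $a=\sqrt{G_1/\bar G}$. By (15), $a(v+v')\in\mathcal V_{r_1}$. Lemma C.1 provides $z'$ with $A^Tz'\in K_\mu-a(v+v')$, and it shows that $\|z-z'\|\le C\varepsilon^{1/3}\sqrt d$. The point $(az+z')/(a+1)$ lies in $Z_\mu$, and its distance from $z$ is at most $\|z-z'\|/a$. This gives (16).

Suppose next that $\bar G>G_1$, and put $r=r_1\bar G/G_1$. Then $v+v'\in\mathcal V_r$. If $r\le1$, Lemma C.1 gives $\operatorname{dist}^2(z,Z_\mu)\le Cr^{2/3}d$. If $r>1$, then (15) gives $\operatorname{dist}^2(z,Z_\mu)\le C(1+\bar G)d\le Crd$. Both bounds imply (16).

Since $L\le C/\mu$, we conclude that
$$\kappa_\mu\le\frac{C\varepsilon^{2/3}}{\mu G_1}\le C\Bigl(\frac1{\varepsilon^{4/3}}+\frac\ell{\mu\varepsilon^{1/3}}\Bigr).$$

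### C.3 The lower bound

We construct two dual points at distance at least $\varepsilon^{1/3}\sqrt d$ from $Z_\mu$, one for each term. Let $\Delta=\sqrt{M\varepsilon}$ and $\tau'=\tau+\Delta$. Here $M$ is a large constant, and $\varepsilon$ is small in terms of $M$. Until $M$ is fixed, the constants $c,C$ do not depend on it. By (5),
$$0<J_\mu(\tau')-\alpha\le C\Delta^2.$$

**A second admissible map.** Consider the two choices
$$\text{(a)}\ \ \chi\equiv1,\qquad\qquad\text{(b)}\ \ \chi(u)=\min\{1,(-u-\ell/4)_+\}.$$
For $0\le a\le\Delta$, define
$$\tilde\eta(w)_i:=\bigl(w-\Pi_{\tau'K_\mu}(w)\bigr)_i+a\chi(w_i)\mathbf 1_{i\le s}.$$
The last term lowers the second moment of a support coordinate by
$$a\,\mathbb E\bigl[\chi(w_i)\bigl(2\tau'(1+\mu x_i)-2w_i-a\chi(w_i)\bigr)\bigr].$$
This is at least $a\tau$ in case (a) and at least $\frac12a\ell\,\mathbb E\chi$ in case (b). In case (b), $\mathbb E\chi\ge\varepsilon^{1/4}$ for small $\varepsilon$. In either case, the choice $a=\Delta$ removes more than the excess $C\Delta^2$. By continuity, some $a\le\Delta$ gives $d^{-1}\mathbb E\|\tilde\eta(w)\|^2\to\alpha$. This value satisfies
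$$\text{(a)}\ \ a\le C\Delta^2,\qquad\qquad\text{(b)}\ \ a\,\mathbb E\chi\le C\Delta^2/\ell.\tag{17}$$

The coordinate functions of $\tilde\eta$ have slopes in $[0,1]$. On the support, their slopes are at least $1-\Delta$ and their means are at most $-\tau$. The divergence condition follows from (13) and $\tau'\ge\tau$. So $\tilde\eta$ is admissible.

**The gap is small.** Run (7) with $\eta$ for $t$ steps and then with $\tilde\eta$ for $t$ more steps. Put $z=z^{2t}/\tau'$. By Lemma B.4, $A^Tz$ is within $o_t(1)\sqrt d$ of
$$u:=\bigl(w^{2t}-\tilde\eta(w^{2t})\bigr)/\tau'.$$
The vector $u$ arises from a point $u_0\in K_\mu$ by lowering each support coordinate by $a\chi(w_i^{2t})/\tau'\le1$.

In case (a), we use $\Phi(u)\le\|u-u_0\|^2/(2\mu)$. In case (b), we use $f_\mu^*(u)\le f_\mu^*(u_0)$, which gives $\Phi(u)\le\langle u_0-u,x^\natural\rangle$. For large $t$, (17) and state evolution give, w.h.p.,
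$$\text{(a)}\ \ G(z)\le C\Delta^4d/\mu,\qquad\qquad\text{(b)}\ \ G(z)\le C\Delta^2d/\ell.\tag{18}$$

**The distance is large.** Let $\tilde F(q)=\lim m^{-1}\mathbb E\langle\eta(w),\tilde\eta(w_q)\rangle$. This continuous function maps $[-1,1]$ into itself. It is nondecreasing because all coordinate functions are nondecreasing. For $1\le j\le t$, we have $\Sigma_{j,t+j}=\tilde F(\Sigma_{j-1,t+j-1})$. Therefore $\Sigma_{t,2t}\le\tilde F^{\circ t}(1)$, and these iterates decrease to a fixed point $q$. With $D^2:=2(1-q)$, the fixed-point equation reads
$$\alpha D^2=\lim d^{-1}\mathbb E\|\eta(w)-\tilde\eta(w_q)\|^2.\tag{19}$$

We show that $D\ge c\Delta^{2/3}$, and we may assume $D\le1$. Let $(U,U')$ be the $i$th coordinates of $(w,w_q)$, and put $\bar\eta=(\eta+\tilde\eta)/2$. The pair is exchangeable. Splitting into parts that are antisymmetric and symmetric under the exchange gives
$$\mathbb E\bigl(\eta_i(U)-\tilde\eta_i(U')\bigr)^2\ge\mathbb E\bigl(\bar\eta_i(U)-\bar\eta_i(U')\bigr)^2+\bigl(\mathbb E[\eta_i(U)-\tilde\eta_i(U)]\bigr)^2.$$

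On the support, the first term is at least $(1-\Delta)^2D^2$. The mean in the second term is at least $\Delta-C\varepsilon-C\Delta^2\ge\Delta/2$.

Off the support, $\bar\eta_i$ has slope one outside $[-\tau',\tau']$. Its increment equals $U-U'$ on the event $|U+U'|>2\tau'+|U-U'|$. The variables $(U+U')/2$ and $U-U'$ are independent, with variances $1-D^2/4$ and $D^2$. Given $U-U'$, the event thus has probability at least $\pi_\tau-C(\Delta+D^2+|U-U'|)$. So the first term is at least $D^2(\pi_\tau-C\Delta-CD)$.

Insert these bounds into (19) and use (13):
$$\alpha D^2\ge\alpha D^2+\rho\Delta^2/4-CD^2(\Delta+D).$$
It follows that $D\ge c\Delta^{2/3}$. By Fact B.3,
$$m^{-1}\|z-z_\star\|^2\to\Bigl(\frac1\tau-\frac1{\tau'}\Bigr)^2+\frac{2(1-\Sigma_{t,2t})}{\tau\tau'}.$$
Hence, for large $t$, w.h.p. $\|z-z_\star\|\ge c(M\varepsilon)^{1/3}\sqrt d$.

Lemma C.1 places all of $Z_\mu$ within $C\varepsilon^{1/3}\sqrt d$ of $z_\star$. Fix $M$ so large that $\operatorname{dist}(z,Z_\mu)\ge\varepsilon^{1/3}\sqrt d$. The two cases of (18) now give $\kappa_\mu\ge c\varepsilon^{-4/3}$ and $\kappa_\mu\ge c\ell/(\mu\varepsilon^{1/3})$. □

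## D Proof of Theorem 5.1

We use the elementary inequality
$$\|a-a'\|^2\le2\langle a,a-a'\rangle\qquad\text{whenever }\|a'\|\le\|a\|.\tag{20}$$
Norms of signal-space matrices are Frobenius norms unless stated otherwise.

### D.1 The square-root law

**Lemma D.1.** *There is $r_1=c\varepsilon$ such that, for each sufficiently large $t$, the following holds w.h.p. For every $v\in r_1\mathbb B$, the inclusion $A^Tz\in K_\mu+v$ is solvable, and all its solutions satisfy $\|z-z_\star\|\le C\sqrt{\varepsilon d}$.*

*Proof.* Solvability follows from (5), the triangle inequality, and Lemma B.2.

To verify (10), let $\gamma=Dw_q$. The subspace $T$ contributes $(\beta+o(1))D^2d$ to $\mathbb E\Lambda_0$. Let $W$, $\Gamma$, and $V$ be the lower right blocks of $w$, $\gamma$, and $P(w)-u$, where $u\in\tau K$. Take a singular value decomposition $W=\sqrt n\sum_i\xi_ia_ib_i^T$. The empirical law of the $\xi_i$ converges to that of $\xi$, and $P$ clips each $\xi_i$ at $\tau$.

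When $\xi_i>\tau$, inequality (20) gives $\|V^Ta_i\|^2\le2\tau\sqrt n\,a_i^TVb_i$. Fix $\theta>0$, and let $R$ project onto the span of those $a_i$ with $\xi_i>\tau+\theta$. Then
$$2\lambda\langle\eta(w),P(w)-u\rangle=2\lambda\sqrt n\sum_i(\xi_i-\tau)_+\,a_i^TVb_i\ge\omega\|RV\|^2,\qquad\omega:=\lambda\theta/\tau.$$
The block therefore contributes at least
$$\min_V\bigl\{\|\Gamma+V\|^2+\omega\|RV\|^2\bigr\}=\frac\omega{1+\omega}\|R\Gamma\|^2.$$
Uniformly in $q$,
$$d^{-1}\mathbb E\|R\Gamma\|^2\to D^2(1-\rho)\,\mathbb E\bigl[\bigl(q^2\xi^2+(1-q^2)(1-\rho)\bigr)\mathbf 1_{\xi>\tau+\theta}\bigr].$$

To compare this with (4), we need
$$\mathbb E[\xi^2\mathbf 1_{\xi>\tau}]>\mathbb E[\xi(\xi-\tau)_+]\qquad\text{and}\qquad(1-\rho)\,\mathbb P\{\xi>\tau\}>\mathbb E[\xi(\xi-\tau)_+].$$
The first inequality is immediate. The second says that $\Theta(y):=\mathbb E[(1-\sigma(\sigma-y))\mathbf 1_{\sigma>y}]$ is positive at $y=\tau/\sqrt{1-\rho}\in(0,2)$. This holds because
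$$\Theta(0)=\Theta(2)=0,\qquad\Theta'(y)=\frac{(1-y^2)\sqrt{4-y^2}}{3\pi}.$$
Both gaps are bounded below over the compact range of $\tau$.

Choose $\theta$ small and then $\lambda$ large. We obtain $d^{-1}\mathbb E\Lambda_0\ge(\alpha+c)D^2-o(1)$. For $D\le1$, (9) shows that passing to $\Lambda_{r\mathbb B}$ costs at most $Crd$ in expectation. So (10) holds with $D=C\sqrt r$ for small $r$. Apply Lemma B.5 with $r=r_1+B\varepsilon$. When $\varepsilon$ is not small, the bound $\|z\|+\|z_\star\|\le C\sqrt d$ suffices. □

### D.2 The upper bound

Fix $z\notin Z_\mu$, and write $A^Tz=p+\mu x$ as in (6). Every row and column of $p$ has norm at most $\sqrt n$. Apply (20) to the first $s$ rows and the first $s$ columns of $e$ and $p$. This gives
$$\|\Pi_T(p-e)\|^2\le4\langle e-p,e\rangle\le4\langle e-p,x^\natural\rangle.$$
Put $v=\Pi_T(p-e)+\mu(x-x^\natural)$. Then $A^Tz\in K_\mu+v$, and (6) gives $\|v\|^2\le CG(z)$.

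Let $a=r_1\sqrt d/\|v\|$. If $a\ge1$, Lemma D.1 provides $z'$ with $A^Tz'\in K_\mu-av$ and $\|z-z'\|\le C\sqrt{\varepsilon d}$, and then $(az+z')/(a+1)\in Z_\mu$. If $a<1$, take any $z'\in Z_\mu$. Since $A^T(z'+a(z-z'))\in K_\mu+av$, Lemma D.1 gives $a\|z-z'\|\le C\sqrt{\varepsilon d}$. In both cases,
$$\operatorname{dist}^2(z,Z_\mu)\le C\varepsilon d/a^2\le CG(z)/\varepsilon.$$
Hence $\kappa_\mu\le C/(\mu\varepsilon)$.

### D.3 The lower bound

Take $\Delta=\sqrt{M\varepsilon}$ and $\tau'=\tau+\Delta$ as in Section C.3, and let $u_0=\Pi_{K_\mu}(w/\tau')$. By (5), w.h.p. $\|w-\tau'u_0\|^2\le(\alpha+C\Delta^2)d$.

Define the antisymmetric $s\times s$ matrix $\Omega_{ij}=(w_{ij}-w_{ji})/\sqrt n$. Its spectral norm is at most $C$ w.h.p. For small $\theta>0$, put
$$u=\operatorname{diag}\bigl(\exp(\theta\Omega),I\bigr)\,u_0.$$
The matrices $u$ and $u_0$ have the same singular values, and $\Omega$ has zero diagonal. Therefore
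$$\Phi(u)=\langle u_0-u,x^\natural\rangle=n\sum_{i\le s}\bigl(1-\exp(\theta\Omega)_{ii}\bigr)(1+\mu x_i)x_i\le C\theta^2d.$$
On the other hand, w.h.p.,
$$\langle w,u-u_0\rangle\ge\theta\sum_{i,j\le s}w_{ij}(w_{ij}-w_{ji})(1+\mu x_j)-C\theta^2d\ge c\theta d,$$
because the sum has mean at least $s(s-1)$ and variance $O(d)$.

Take $\theta=C_1\Delta^2$ for a large constant $C_1$. Since $\|u\|=\|u_0\|$, we obtain, w.h.p.,
$$\|w-\tau'u\|^2\le(\alpha-\Delta^2)d\qquad\text{and}\qquad\Phi(u)\le C_2\Delta^4d.$$
Apply Lemma B.2 with $\mathcal V=\{0\}$ and $\mathcal K=\tau'\{u:\Phi(u)\le C_2\Delta^4d\}$. It yields a point $z$ with $\|z\|\le\sqrt m/\tau'$ and $G(z)\le C_2\Delta^4d$.

Since $\|z_\star\|=(1+o(1))\sqrt m/\tau$, we have $\|z-z_\star\|\ge c\sqrt{M\varepsilon d}$. For a large constant $M$, Lemma D.1 gives $\operatorname{dist}^2(z,Z_\mu)\ge\varepsilon d$. Testing (1) at $z$ shows that $\kappa_\mu\ge c/(\mu\varepsilon)$. □
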